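# How Far Beyond the Window? Estimation in Window Censored Semi-Markov and Aggregated Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary process with finitely many states is observed in $n$ independent windows of length $T$. We want its law, in total variation, on a longer interval $[0,t]$. We assume that it is a function of a Markov chain with any finite number of hidden phases, that visible transitions occur at bounded rates, and that the motion within each state satisfies a sector condition. That condition has an index $p\ge1$, equal to 1 for reversible motion. We prove that the longest interval on which uniformly consistent estimation is possible has length of order $(\ln n)^{1/(1+p)}$. If the process is also semi-Markov, such estimation is possible exactly when $t=o((\ln n)^{1/p})$. For fixed $t$, both models have minimax risk $n^{-\beta+o(1)}$, where $\beta=\pi^{-1}\arcsin\{\min(1,T/t)^p\}$. Maximum likelihood attains these limits with no smoothing and no bound on the number of phases.

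**Keywords:** Semi-Markov process; aggregated Markov process; window censoring; extrapolation; sector condition; minimax risk.

**Running headline:** Estimation Beyond the Window

## 1 Introduction

Let $W(t)$ record the condition of a system that moves among the states $\mathcal K=\{1,\dots,k\}$, $k\geq2$, some of them working states and the others repair states. We observe $n$ independent copies of the system in equilibrium, each for a time $T$. Sojourn distributions, mission reliability and accumulated down time usually concern a period $t>T$. They are all determined by the law of the path over such longer periods, and that law is what we estimate.

Nonparametric inference from windows goes back to Vardi (1982) and Soon and Woodroofe (1996) for renewal processes; Gill and Keiding (2010) give a survey. Without structural assumptions, the data do not identify a sojourn distribution beyond $T$. Trevezas et al. (2026) therefore keep to targets that the observation horizon identifies, while Rootzén and Zholud (2016) use parametric tails. Functions of hidden Markov chains, known as aggregated Markov processes, are usually fitted with a fixed number of phases (Fredkin and Rice, 1986; Ahmad and Bladt, 2022). Pham et al. (2026) treat over-specified hidden Markov models.

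Our starting point is Alvarez (2005), who estimates a stationary semi-Markov process from windows by penalized likelihood. He smooths because the unrestricted likelihood is unbounded, and his consistency theorem assumes that the hazards are constant after $T$.

We replace that assumption by one on the mechanism. Each visible state contains an arbitrary finite number of hidden phases, among which the system may move arbitrarily fast or slowly. We bound only the rate of visible transitions and the irreversibility of the hidden motion. Three conclusions follow. First, smoothing becomes unnecessary, and maximum likelihood estimates the law of a window at the rate $n^{-1/2+o(1)}$. Second, the same estimate attains the minimax exponent on every longer fixed interval, and knowing that the process is semi-Markov does not improve that exponent. Third, the semi-Markov property does change how far one can see. For reversible hidden motion, it moves the horizon from $\sqrt{\ln n}$ to $\ln n$.

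The closest mathematical antecedent is Brown and Grabovsky (2024). They show that a relative error $\varepsilon$ in a completely monotone function on $[0,T]$ can grow to $\varepsilon^{(2/\pi)\arcsin(T/t)+o(1)}$ at $t>T$, and no further. Reversible chains have completely monotone sojourn laws (Keilson, 1979), so for a single such function the exponent with $p=1$ is theirs. The use of the three-lines theorem with two-point testing follows Polyanskiy and Wu (2019), and a logarithmic horizon is known in the unseen species problem (Orlitsky et al., 2016). To our knowledge, the results for whole path laws, their dependence on irreversibility, and the separation of the two horizons are new.

Section 2 defines the model and Section 3 the estimators. Section 4 states the theorems. Section 5 proves the upper bounds and Section 6 the lower bounds. Two approximation lemmas are proved in the appendix. Unnumbered positive constants $c,C$ may change from line to line.

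## 2 Stationary aggregated Markov processes

### 2.1 Construction and immediate properties

A *phase model* consists of a finite set $E$ of phases, an irreducible generator $Q$ on $E$ with stationary law $\mu$, and a map $\psi:E\to\mathcal K$, not necessarily onto. We denote the model by $Q$. The visible process is $W=\psi(X)$, where $X$ is the stationary chain. Write $P_Q^t$ for its law on $[0,t]$, and
$$d_t(Q,\tilde Q)=\|P_Q^t-P_{\tilde Q}^t\|_{TV}=\sup_{\mathcal A}|P^t_Q(\mathcal A)-P^t_{\tilde Q}(\mathcal A)|.$$
This distance is nondecreasing in $t$.

Let $\Pi_i$ be multiplication by the indicator of $\{\psi=i\}$. Split the generator into a hidden part and a visible part,
$$A=\sum_i\Pi_iQ\Pi_i,\qquad B=Q-A .$$
The *switching rate* is the largest row sum of $B$. If it is at most $\Lambda$, the number of jumps of $W$ in $[0,t]$ is stochastically smaller than a Poisson variable with mean $\Lambda t$.

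We use the inner product $\langle f,g\rangle=\sum_e\mu_e\bar f_eg_e$ on $\mathbb C^E$. Then
$$\langle f,-Af\rangle=\sum_i\langle\Pi_if,-Q\Pi_if\rangle,\qquad \langle f,-Qf\rangle=\sum_{e\ne e'}\mu_eQ_{ee'}\bar f_e(f_e-f_{e'}),\tag{1}$$
and stationarity gives
$$2\operatorname{Re}\langle f,-Qf\rangle=\sum_{e\neq e'}\mu_eQ_{ee'}|f_e-f_{e'}|^2.\tag{2}$$

### 2.2 The sector condition

**Definition 2.1.** The *angle* $\alpha(Q)$ is the least $\alpha\ge0$ such that $|\arg\langle f,-Af\rangle|\le\alpha$ whenever $\langle f,Af\rangle\neq0$. For $0\le\alpha<\pi/2$ and $\Lambda>0$, the class $\mathcal M(\alpha,\Lambda)$ consists of all phase models, of any size, with angle at most $\alpha$ and switching rate at most $\Lambda$. The subclass $\mathcal S(\alpha,\Lambda)$ consists of those for which $W$ is semi-Markov.

This is the usual sector condition (see Komorowski et al., 2012), imposed on the hidden part only. Put
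$$\varphi=\frac\pi2-\alpha,\qquad p=\frac{\pi}{2\varphi},\qquad \beta(t)=\frac1\pi\arcsin\{\min(1,T/t)^p\}.$$
The following essentially classical facts show what the classes contain. The angle in (ii) is that of Dmitriev and Dynkin (1946).

**Proposition 2.2.**

*(i) If $\mu_eQ_{ee'}=\mu_{e'}Q_{e'e}$ whenever $\psi(e)=\psi(e')$, then $\alpha(Q)=0$.*

*(ii) If the flow $(\mu_eQ_{ee'})_{e\ne e'}$ is a nonnegative combination of directed cycles of length at most $\ell$, then $\alpha(Q)\le\pi/2-\pi/\ell$. This bound corresponds to $p=\ell/2$.*

*(iii) An irreducible stationary semi-Markov process whose sojourn densities are finite mixtures of exponentials, bounded by $\Lambda$, has a representation in $\mathcal S(0,\Lambda)$.*

*Proof.* In (i), $A$ is self-adjoint, and $\langle f,-Af\rangle\ge0$ by (1) and (2).

In (ii), a discrete Fourier transform shows that a cycle of length $l\le\ell$ contributes to (1) a nonnegative combination of the numbers $1-e^{2\pi\mathrm ij/l}$, $0<j<l$. Their arguments have modulus at most $\pi/2-\pi/l$.

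In (iii), the zeros and poles of the Laplace transform $\hat f$ of a sojourn density interlace. Hence
$$1/\hat f(s)=1+s/f(0)+\sum_r c_rs/(s+d_r),\qquad c_r,d_r>0.$$
Give each feasible transition a central phase, in which the sojourn starts and from which it ends at rate $f(0)$. Add satellite phases, entered from the centre at rates $f(0)c_r$ and returning to it at rates $d_r$. The sojourn then has transform $\hat f$, and balance at each satellite gives the condition in (i). ∎

By (ii), every phase model has an angle below $\pi/2$. Part (ii) also applies to a system of any number of independent Markov components with at most $\ell$ states each, whatever its structure function $\psi$.

## 3 Maximum likelihood estimation

A path on $[0,t]$ with $\tau$ jumps is described by the word $j=(j_0,\dots,j_\tau)$ of states visited and by durations $x_0,\dots,x_\tau$ that sum to $t$. With respect to counting measure on words and $dx_1\cdots dx_\tau$, its density is
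$$L_Q(j,x)=\big\langle1,\ \Pi_{j_0}e^{x_0A}\,B\,\Pi_{j_1}e^{x_1A}\cdots B\,\Pi_{j_\tau}e^{x_\tau A}1\big\rangle.\tag{3}$$
Let $\mathcal L_n(Q)$ be the log-likelihood of the $n$ windows. Since $e^{xA}$ is substochastic, $0\le L_Q\le\Lambda^\tau$ on $\mathcal M(\alpha,\Lambda)$. So $\mathcal L_n$ is bounded above on this class, however many phases are used.

The *maximum likelihood estimator* (MLE) over a class $\mathcal F$ is any measurable choice $\hat Q_n\in\mathcal F$ with
$$\mathcal L_n(\hat Q_n)\ge\sup_{\mathcal F}\mathcal L_n-1.$$
It estimates $P^t_Q$ by $P^t_{\hat Q_n}$, for all $t$ at once.

When $\alpha$ and $\Lambda$ are unknown we combine a sieve with a penalty, as Alvarez does, but we penalize irreversibility instead of roughness. For large $n$, put
$$\kappa_n=\ln\ln n,\qquad\lambda_n=n^{1/\sqrt{\kappa_n}},\qquad\mathcal M_n=\mathcal M(\pi/2-1/\kappa_n,\ \kappa_n).$$
The *penalized estimator* $Q_n^*$ maximizes $\mathcal L_n(Q)-\lambda_n^2\alpha(Q)$ over $\mathcal M_n$, again to within 1.

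Measurable choices exist. For each $(E,\psi)$ the likelihood is continuous in $Q$, so the search can be confined to a countable dense set of pairs $(Q,\alpha(Q))$.

## 4 Consistency and rates

Fix $k\geq 2$, $T>0$, $\Lambda>0$ and $\alpha\in[0,\pi/2)$, and abbreviate the two classes to $\mathcal M$ and $\mathcal S$. Define
$$\mathcal R_n(\mathcal F,t)=\inf_{\hat P}\sup_{Q\in\mathcal F}E_Q\|\hat P-P_Q^t\|_{TV},\qquad \hat{\mathcal R}_n(\mathcal F,t)=\sup_{Q\in\mathcal F}E_Q\,d_t(\hat Q_n,Q).$$
The infimum is over all estimators based on $n$ windows of length $T$, and $\hat Q_n$ is the MLE over $\mathcal F$.

**Theorem 4.1 (the two horizons).**

*(a) There are constants $0<c<C<\infty$, depending on $k,T,\Lambda,\alpha$, with the following properties. If $t_n\le c(\ln n)^{1/(1+p)}$, then $\hat{\mathcal R}_n(\mathcal M,t_n)\to0$. If $t_n\ge C(\ln n)^{1/(1+p)}$, then $\liminf\mathcal R_n(\mathcal M,t_n)\ge1/16$.*

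*(b) If $t_n=o((\ln n)^{1/p})$, then $\hat{\mathcal R}_n(\mathcal S,t_n)\to0$. Otherwise $\limsup\mathcal R_n(\mathcal S,t_n)>0$.*

**Theorem 4.2 (a fixed interval).** *Let $\mathcal F$ be $\mathcal M$ or $\mathcal S$, and fix $t>0$. There is $c>0$ such that, as $n\to\infty$,*
$$c\,n^{-\beta(t)}(\ln n)^{-12}\le\mathcal R_n(\mathcal F,t)\le\hat{\mathcal R}_n(\mathcal F,t)\le n^{-\beta(t)+o(1)}.$$

**Theorem 4.3 (adaptation).** *For every fixed $t$, the penalized estimator satisfies*
$$\sup_{Q\in\mathcal M}E_Q\,d_t(Q^*_n,Q)\le n^{-\beta(t)+o(1)},$$
*although it does not use $\alpha$, $\Lambda$ or $t$.*

The lower bounds in Theorems 4.1(b) and 4.2 already hold for the alternating renewal processes in $\mathcal S$. Some values are given below.

| $\alpha$ | $p$ | $\beta(2T)$ | Horizon in $\mathcal M$ | Horizon in $\mathcal S$ |
|---|---|---|---|---|
| $0$ | $1$ | $1/6$ | $(\ln n)^{1/2}$ | $\ln n$ |
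| $\pi/6$ | $3/2$ | $0.115$ | $(\ln n)^{2/5}$ | $(\ln n)^{2/3}$ |
| $\pi/4$ | $2$ | $0.080$ | $(\ln n)^{1/3}$ | $(\ln n)^{1/2}$ |

For $t>T$, $\beta(t)\to0$ as $\alpha\to\pi/2$. Thus no uniform polynomial rate is possible without a bound on the angle.

**Remark 4.4.** In the semi-Markov case, let $\theta_{ij}$ be the transition probabilities, $F_{ij}$ the sojourn distributions and $\nu_i$ the rate of entries into $i$. Then $s\nu_i\theta_{ij}$ is the mean number of jumps $i\to j$ in $(0,s]$. Similarly, $s\nu_i\theta_{ij}F_{ij}(x)$ is the mean number of sojourns $i\to j$ that start in $(0,s]$ and last at most $x$. These counts have Poisson tails. Truncating them at $\ln n$ and taking $s$ arbitrarily small shows that the MLE estimates $\nu_i\theta_{ij}$ at the rate $n^{-1/2+o(1)}$. It estimates $\nu_i\theta_{ij}F_{ij}$, uniformly on $[0,t]$, at the rate $n^{-\beta(t)+o(1)}$.

**Remark 4.5.** For fixed $n$, the risk is continuous in the law of $W$ under total variation on finite intervals. The upper bounds therefore extend to limits of members of each class. By Proposition 2.2(iii), these limits include irreducible stationary semi-Markov processes with completely monotone sojourn densities that are bounded by $\Lambda$ and have finite means. Such densities may have Pareto tails.

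## 5 Consistency proof

### 5.1 Complex durations

Let $\Sigma=\{z\ne0:|\arg z|<\varphi\}$, and let $D(z)$ be the distance from $z\in\Sigma$ to the boundary of $\Sigma$.

**Lemma 5.1.** *If $Q\in\mathcal M(\alpha,\Lambda)$, then $\|e^{zA}\|\le1$ on the closure of $\Sigma$. The analytic extension of (3) satisfies*
$$|L_Q(j,z)|\le\prod_{r=1}^\tau\Big(\frac{2\Lambda}{D(z_r)}\Big)^{1/2},\qquad z_0,\dots,z_\tau\in\Sigma.\tag{4}$$

*Proof.* For $|\arg z|\le\varphi$ we have $\operatorname{Re}\langle f,zAf\rangle\le0$, so $e^{zA}$ is a contraction. Cauchy's estimate then gives $\|Ae^{zA}\|\le1/D(z)$.

Apply (2) to $\Pi_ig$, keep only the pairs with $\psi(e')=i\ne\psi(e)$, and sum over $i$. Together with the Cauchy–Schwarz inequality, this gives
$$\|Bg\|^2\le\Lambda\sum_{e,e'}\mu_eB_{ee'}|g_{e'}|^2\le2\Lambda\operatorname{Re}\langle g,-Ag\rangle\le2\Lambda\|g\|\,\|Ag\|.$$
Taking $g=e^{zA}f$ yields $\|Be^{zA}\|^2\le2\Lambda/D(z)$. The $\Pi_i$ are contractions that commute with $A$, so (4) follows. ∎

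The number of phases does not appear in (4). This is the source of the uniformity in our upper bounds.

### 5.2 Inside the window

**Lemma 5.2.** *For $n\ge n_0(k,T)$ there is a family $\mathcal U_n$ of at most $e^{\lambda_n}$ nonnegative functions on the paths in $[0,T]$ with the following property. For each $Q\in\mathcal M_n$, some $u\in\mathcal U_n$ satisfies $L_Q\le u$ and $\int u\le1+1/n$.*

The proof is in Appendix A. The next step is the standard bracketing argument (Wong and Shen, 1995).

**Lemma 5.3.** *For $n\geq n_1(k,T)$ and any true model $Q_0$, with probability at least $1-1/n$,*
$$\mathcal L_n(Q)-\mathcal L_n(Q_0)\le3\lambda_n-1-\tfrac n2\,d_T(Q,Q_0)^2\quad\text{for all }Q\in\mathcal M_n.$$

*Proof.* Write $L_0=L_{Q_0}$, and let $w_1,\dots,w_n$ be the windows. By Markov's inequality and a union bound, with probability at least $1-1/n$,
$$\prod_{h=1}^n\Big(\frac{u(w_h)}{L_0(w_h)}\Big)^{1/2}\le ne^{\lambda_n}\Big(\int\sqrt{uL_0}\Big)^n\quad\text{for all }u\in\mathcal U_n.$$
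Let $u$ correspond to $Q$, and put $d=d_T(Q,Q_0)$. Then
$$d^2\le\int(\sqrt{L_Q}-\sqrt{L_0})^2\le2\int(\sqrt u-\sqrt{L_0})^2+2/n,$$
whence $\int\sqrt{uL_0}\le1+1/n-d^2/4$. The log-likelihood difference is thus at most $2\ln n+2\lambda_n+2-nd^2/2$. Finally, $2\ln n+3\le\lambda_n$ for large $n$. ∎

### 5.3 Beyond the window

For complex $u$, put $\chi(u)=(|u+1|-|u-1|)/2$. This quantity equals both $\sin(\operatorname{Re}\arcsin u)$ and $\cos(\operatorname{Re}\arccos u)$.

**Lemma 5.4.** *Let $F$ be analytic on $\Sigma$ with $|F|\le M$, where $M\ge1$. Suppose that $|F|\le\varepsilon\le1$ on $(0,T]$. Then, for $x>0$,*
$$|F(x)|\le M\varepsilon^{2\beta(x)},\qquad|F''(x)|\le CMx^{-2}\varepsilon^{\,c\min(1,T/x)^p},$$
*where $c,C$ depend only on $\alpha$.*

*Proof.* The function $\zeta\mapsto F(T(\sin\zeta)^{-1/p})$ is analytic and bounded by $M$ on $0<\operatorname{Re}\zeta<\pi$. It is bounded by $\varepsilon$ on $\operatorname{Re}\zeta=\pi/2$, where $\sin\zeta\ge1$. The three-lines theorem gives
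$$|F(z)|\le M\varepsilon^{(2/\pi)\arcsin\chi(u)},\qquad u=(T/z)^p,\quad z\in\Sigma .$$
For real $z$ this is the first bound.

On the disc $|z-x|\le x\sin(\varphi/2)$ we have $|\arg u|\le\pi/4$ and $|u|\ge(T/2x)^p$. There,
$$\chi(u)\ge\operatorname{Re}u/(1+|u|)\ge c\min(1,T/x)^p.$$
Cauchy's estimate gives the second bound. ∎

**Proposition 5.5.** *For $Q,\tilde Q\in\mathcal M(\alpha,\Lambda)$ and $s>t>0$,*
$$d_t(Q,\tilde Q)\le4k\exp\Big(\frac{2\pi k^2\Lambda s}{\cos\alpha}\Big)\,d_T(Q,\tilde Q)^{2\beta(st/(s-t))}.\tag{5}$$

*Proof.* Fix a measurable set $\mathcal A$ of paths on $[0,1]$. Let $F(x)$ be the difference of the probabilities, under $Q$ and $\tilde Q$, that the rescaled path $W(x\,\cdot)$ lies in $\mathcal A$. Then $|F|\le d_T$ on $(0,T]$. For real $z>0$,
$$F(z)=\sum_j\int_{\mathcal A_j}z^\tau\,(L_Q-L_{\tilde Q})(j,zy)\,dy_1\cdots dy_\tau,$$
where each $\mathcal A_j$ is a subset of the unit simplex.

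Now let $z\in\Sigma$. Since $D(1/z)=D(z)/|z|^2$, inequality (4) bounds the integrand by
$$2\{2\Lambda/D(1/z)\}^{\tau/2}\prod_{r=1}^\tau y_r^{-1/2}.$$
The product integrates over the simplex to $\pi^{\tau/2}/\Gamma(1+\tau/2)$. There are at most $k^{\tau+1}$ words with $\tau$ jumps, and for $a\geq0$,
$$\sum_{\tau\geq0} a^\tau/\Gamma(1+\tau/2)=e^{a^2}(1+\operatorname{erf}a)\le2e^{a^2}.$$
So the series extends $F$ analytically to $\Sigma$, with
$$|F(z)|\le4k\exp\{2\pi k^2\Lambda/D(1/z)\}.$$

Substitute $1/z=1/w+1/s$ with $w\in\Sigma$. Because $\Sigma$ is a convex cone, $D(1/z)\ge D(1/s)=(\cos\alpha)/s$. As a function of $w$, $F$ is therefore bounded on $\Sigma$ by the constant in (5), and by $d_T$ on $(0,T]$. Apply Lemma 5.4 at $w=st/(s-t)$, which corresponds to $z=t$, and take the supremum over $\mathcal A$. ∎

For semi-Markov processes the exponential factor can be removed.

**Proposition 5.6.** *There are $c,C$, depending on $k,T,\Lambda,\alpha$, such that if $Q,\tilde Q\in\mathcal S(\alpha,\Lambda)$, $d_T(Q,\tilde Q)\le\varepsilon<1$ and $t\ge T$, then*
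$$d_t(Q,\tilde Q)\le C\Big\{t\varepsilon^c+\frac{t^p}{\ln(1/\varepsilon)}\Big\}.$$

*Proof.* Let $G_{ij}(x)$ be the probability that $W(0)=i$ and that the first jump occurs by time $x$ and leads to $j$. Let $h_j(e)\in[0,1]$ be the probability that the first visible jump from phase $e$ leads to $j$. Then
$$G_{ij}(x)=\langle1,\Pi_i(I-e^{xA})h_j\rangle,$$
so $|G_{ij}|\le2$ on $\Sigma$. Also $G'_{ij}(x)=\langle1,\Pi_ie^{xA}B\Pi_j1\rangle$. Since $\langle1,Qf\rangle=0$ for every $f$,
$$-G_{ij}''(x)=\langle1,B\Pi_ie^{xA}B\Pi_j1\rangle\in[0,\Lambda^2].\tag{6}$$

A stationary semi-Markov process satisfies $G_{ij}(x)=\nu_i\theta_{ij}\int_0^x(1-F_{ij})$ (Alvarez, 2005, Theorem 2.2). With $q_{ij}=\theta_{ij}F_{ij}'$, this gives $\nu_iq_{ij}=-G_{ij}''$ and $\nu_i=\sum_jG_{ij}'(0)$. For a state that is never visited, choose the kernel arbitrarily. Put $\Delta_{ij}=G_{ij}-\tilde G_{ij}$.

Couple the two processes maximally, one sojourn at a time, treating all durations above $t$ as one outcome. The first step, which includes the initial state, fails with probability at most $\varepsilon+\sum_{ij}\int_0^t|\Delta_{ij}'|$. A later step from $i$ fails with conditional probability at most $\sum_j\int_0^t|q_{ij}-\tilde q_{ij}|$. The mean number of entries into $i$ in $(0,t]$ is $\nu_it$, and
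$$\nu_i|q_{ij}-\tilde q_{ij}|\le|\Delta_{ij}''|+|\nu_i-\tilde\nu_i|\,\tilde q_{ij}.$$
By the mean value theorem on $[0,T]$, $\sup_{[0,t]}|\Delta_{ij}'|\le\varepsilon/T+\int_0^t|\Delta_{ij}''|$. Summing the failure probabilities therefore gives
$$d_t\le Ct\Big\{\varepsilon+\max_{i,j}\int_0^t|\Delta_{ij}''|\Big\}.$$

Apply Lemma 5.4 to $\Delta_{ij}$, and let $c$ be its constant. On $[0,T]$, use (6) for $x\le\varepsilon^{c/2}$ and the lemma for larger $x$. This gives $\int_0^T|\Delta''_{ij}|\le C\varepsilon^{c/2}$. On $[T,t]$, substitute $y=t/x$ and use $y^p\geq y$ to get
$$t\int_T^t|\Delta_{ij}''|\le C\int_1^\infty\varepsilon^{\,c(T/t)^py}\,dy\le\frac{Ct^p}{\ln(1/\varepsilon)}.\qquad∎$$

### 5.4 The upper bounds in Theorems 4.1–4.3

For large $n$ we have $\mathcal M\subset\mathcal M_n$. Work on the event of Lemma 5.3, whose complement adds at most $1/n$ to any risk. The MLE over either class then satisfies
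$$d_T(\hat Q_n,Q_0)\le(6\lambda_n/n)^{1/2}=n^{-1/2+o(1)}.$$

For fixed $t$, take $s=\sqrt{\ln n}$ in (5). Continuity of $\beta$ gives the upper bound in Theorem 4.2.

For $t\geq T$, take $s=2t$ in (5). This gives
$$\ln d_t\le\ln(4k)+Ct-c\,t^{-p}\ln n.$$
The right side tends to $-\infty$ when $t$ is a sufficiently small multiple of $(\ln n)^{1/(1+p)}$. Monotonicity in $t$ then proves the first half of Theorem 4.1(a). The first half of (b) follows from Proposition 5.6 with $\varepsilon=n^{-1/3}$.

For the penalized estimator, Lemma 5.3 gives
$$\tfrac n2\,d_T(Q_n^*,Q_0)^2+\lambda_n^2\{\alpha(Q_n^*)-\alpha(Q_0)\}\le3\lambda_n.$$
Hence, for large $n$, $d_T\le2\lambda_n/\sqrt n$ and both models lie in $\mathcal M(\alpha+3/\lambda_n,\kappa_n)$. Apply (5) to that class with $s=\sqrt{\ln n}$. The exponential factor is $n^{o(1)}$, and $\beta$ is jointly continuous in $\alpha$ and $t$. This proves Theorem 4.3. ∎

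## 6 Lower bounds

We use Le Cam's two-point inequality. If two targets are at distance $\Delta$, and the two laws of the sample are at total variation distance $v$, then every estimator has risk at least $\Delta(1-v)/2$ at one of them.

We also change the unit of time freely. A unit of length $s$ divides $T$ and $t$ by $s$, multiplies $\Lambda$ by $s$, and leaves $\alpha$ unchanged.

### 6.1 Rings and their mixtures

Choose $\ell\ge3$ with $\alpha\le\pi/2-\pi/\ell$. Let $H$ generate the walk on the ring $\mathbb Z_\ell$ that steps forward at rate $a_+$ and backward at rate $a_-$, where
$$(a_+-a_-)/(a_++a_-)=\tan\alpha\,\tan(\pi/\ell).$$
The matrix $H$ is normal. The eigenvalues of $-H$ are
$$2\sin\tfrac{\pi j}{\ell}\,\big\{(a_++a_-)\sin\tfrac{\pi j}\ell-\mathrm i(a_+-a_-)\cos\tfrac{\pi j}\ell\big\},\qquad 0\le j<\ell.$$
They lie in the sector $|\arg z|\le\alpha$. Scale $H$ so that those with $j=1,\ell-1$ are $e^{\mp\mathrm i\alpha}$.

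Write $(\cdot,\cdot)$ for the inner product under the uniform law on the ring, and let $v(y)=\sqrt2\cos(2\pi y/\ell)$. Then $v$ has mean zero, the functions $|v|,|Hv|,|H^*v|$ are at most $\sqrt2$, and
$$(v,e^{xH}v)=\gamma(x):=\operatorname{Re}\exp(-e^{\mathrm i\alpha}x).$$

For a signed measure $\sigma$ on $(0,\infty)$, with positive and negative parts $\sigma_\pm$, put
$$\|\sigma\|=\int(1+\rho)^2|\sigma|(d\rho),\qquad g_\sigma(x)=\int\gamma(\rho x)\,\sigma(d\rho).$$
Call $\sigma$ *$(u,\varepsilon)$-flat* if it has finite support, $\|\sigma\|\le1$, and $|g_\sigma|,|g_\sigma'|,|g_\sigma''|\le\varepsilon$ on $[0,u]$.

**Lemma 6.1.**

*(i) Let $T<t\le1$. There is $c>0$ such that, for all large $n$, some $(T,n^{-1/2})$-flat $\sigma$ has $g_\sigma(t)\ge c\,n^{-\beta(t)}(\ln n)^{-12}$.*

*(ii) Let $0<x_0\le1$. There is $c_0>0$ such that, for every $u\in(0,1]$, some $(u,\exp(-u^{-p}))$-flat $\sigma$ has $g_\sigma\ge c_0$ on $[x_0,1]$.*

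The proof is in Appendix B.

### 6.2 Two alternating renewal processes

Let $R(t)$ be the probability that $W=1$ throughout $[0,t]$, and put $\delta=1/100$.

**Lemma 6.2.** *Let $T\le1$ and let $\sigma$ be $(T,n^{-1/2})$-flat. There are two alternating renewal processes in $\mathcal S(\alpha,2)$ whose samples of $n$ windows are at total variation distance at most $1/2$, and for which*
$$|R_+(t)-R_-(t)|\ge\delta^2e^{-t}\{g_\sigma(t)/3-n^{-1/2}\}.$$

*Proof.* Fix a sign. To each atom $\rho$ of $\sigma_\pm$ attach a copy of the ring, with
$$w=(1+\rho)^2\sigma_\pm(\{\rho\}),\qquad h=1+\frac{\delta v}{1+\rho}.$$
If the weights $w$ sum to less than 1, add a ring with the remaining weight, $\rho=1$ and $h\equiv1$. The rings make up state 1, and a single phase $o$ makes up state 2. On each ring, use the rates
$$Q_{yy'}=\rho H_{yy'}\frac{h(y')}{h(y)}\quad(y\neq y'),\qquad Q_{yo}=1-\rho\frac{(Hh)(y)}{h(y)},$$
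$$Q_{oy}=\frac w\ell\,h(y)\,(h-\rho H^*h)(y).$$
The functions $|h-1|$, $|\rho Hh|$ and $|\rho H^*h|$ are at most $\sqrt2\delta$. So the last two rates are positive, and $Q_{yo}\le2$.

Give $o$ mass 1 and each ring phase mass $wh(y)^2/\ell$. The flows into and out of $y$ both equal $wh(y)^2(1-\rho H_{yy})/\ell$. These masses, divided by their total $Z$, are therefore stationary.

On each ring, $A=h^{-1}(\rho H-I)h$. Its contribution to $\langle f,-Af\rangle$ is
$$Z^{-1}w\,(hf,(I-\rho H)hf),$$
which lies in the sector $|\arg z|\le\alpha$. Phase $o$ contributes a nonnegative number, so $\alpha(Q)\le\alpha$. Because state 2 is a single phase, $W$ is an alternating renewal process.

The form of $A$ gives $R_\pm=U_\pm/Z_\pm$, where
$$U_\pm(x)=\sum_{\text{rings}}w\,(h,e^{x(\rho H-I)}h)=e^{-x}\Big\{1+\delta^2\int\gamma(\rho x)\sigma_\pm(d\rho)\Big\}$$
and $Z_\pm=1+U_\pm(0)\in[2,3]$. For $i=0,1,2$ we have
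$$|(-1)^ie^xU_\pm^{(i)}(x)-1|\le\delta^2,\qquad e^x|U_+^{(i)}(x)-U_-^{(i)}(x)|\le4\delta^2n^{-1/2},\tag{7}$$
the first for all $x\geq0$ and the second for $x\le T$. In particular the rate out of $o$, which is $\nu=-U'(0)$, is at most 2. The bound on $R_+-R_-$ follows from $U_+-U_-=\delta^2e^{-x}g_\sigma$ and $|Z_+-Z_-|\le\delta^2n^{-1/2}$.

The density of a window is $Z^{-1}\exp(-\nu\times\text{time in state 2})$, multiplied by one factor for each sojourn in state 1. That factor is $U$, $-U'$ or $U''$ at the observed duration, according as none, one or both ends of the sojourn lie inside the window. By (7),
$$|\ln(L_+/L_-)|\le5\delta^2n^{-1/2}(\tau+3).$$
Now use $(\sqrt a-\sqrt b)^2\le(a+b)\ln^2(a/b)/4$ and $E_\pm(\tau+3)^2\le27$. They give $\int(\sqrt{L_+}-\sqrt{L_-})^2\le1/(4n)$. For $n$ windows the corresponding integral is at most $1/4$, so the total variation distance is at most $1/2$. ∎

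*Lower bound in Theorem 4.2.* If $t>T$, choose the unit of time so that $t\le1$ and $\Lambda\ge2$, and combine Lemmas 6.1(i) and 6.2. Since $\beta(t)<1/2$, the term $n^{-1/2}$ is negligible. If $t\le T$, use two Markov chains on two states in which one rate differs by a small multiple of $n^{-1/2}$. Their values of $P\{W(0)=1\}$ differ by order $n^{-1/2}$, and the same Hellinger bound applies. ∎

*Lower bound in Theorem 4.1(b).* Along a subsequence, $t_n\ge x_0T(\ln n)^{1/p}$ for some $x_0\in(0,1]$. Take $T(\ln n)^{1/p}$ as the unit of time. The window then has length $u=(\ln n)^{-1/p}$, the horizon is at least $x_0$, and the rate bound eventually exceeds 2. Since $\exp(-u^{-p})=1/n$, Lemmas 6.1(ii) and 6.2 keep the risk away from zero. ∎

### 6.3 A process that hides a codeword

To reach the shorter horizon in Theorem 4.1(a), we run $m$ rings in parallel. Each leaks one bit of a hidden word, strongly after a time of order $m$ and very weakly within time $T$. The word is drawn so that any small fraction of its bits is uniformly distributed. This is the principle of secret sharing by codes (McEliece and Sarwate, 1981). Parities are also used in hardness results for hidden Markov models (Mossel and Roch, 2006).

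Choose the unit of time so that $\Lambda=2$, and let $m\geq T$ be a large integer. Take $\sigma$ and $c_0$ from Lemma 6.1(ii), with $x_0=1/2$ and $u=T/m$. Put $\eta=c_0^2/160000$.

By the Gilbert–Varshamov bound (MacWilliams and Sloane, 1977), there is $c_1>0$ such that, for all large $m$, some binary linear code of length $m$ has minimum distance at least $c_1m$ and at most $\eta m/\ln2$ parity checks. Write its dual code as a subset $\mathcal C$ of $\{-1,1\}^m$. Then $|\mathcal C|\le e^{\eta m}$, and a uniform $b\in\mathcal C$ satisfies
$$E\prod_{i\in S}b_i=0\qquad\text{whenever }0<|S|<c_1m.\tag{8}$$

**Construction.** The chain repeats independent rounds of $2m+2$ stages. The visible state alternates between 1 and 2 from each stage to the next.

1. *Reset (one stage).* This is a single phase, left at rate 1. On leaving it, draw $b$ uniformly from $\{-1,1\}^m$ in model $Q_0$, or from $\mathcal C$ in model $Q_1$. Given $b$, independently give each coordinate $i$ a speed $\rho_i$ drawn from the subprobability $\sigma_{b_i}$, and a uniform position $y_i\in\mathbb Z_\ell$. With the remaining probability, declare the coordinate blank.
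2. *First reading ($m$ stages).* On entering the $i$th stage, draw a sign $\xi_i$ with mean $v(y_i)/\sqrt2$, or with mean zero if $i$ is blank. Leave at rate 1 if $\xi_i=1$ and at rate 2 otherwise.
3. *Run (one stage).* Leave at rate $1/m$. During this stage, and only then, the positions move independently with generators $(\rho_i/m)H$.
4. *Second reading ($m$ stages).* Repeat step 2, drawing signs $\xi_i'$.

Outside the reset, a phase records the stage, the word, the speeds, the positions and the current sign, if any. Keeping only reachable phases gives a finite irreducible chain with switching rate at most 2.

Outside the run, $A$ is diagonal. In the run, given the word and the speeds, the stationary positions are uniform. There $-A=m^{-1}(I-\sum_i\rho_iH_i)$, where $H_i$ acts on the nonblank coordinate $i$. This operator is normal, with eigenvalues in $|\arg z|\le\alpha$. So $Q_0,Q_1\in\mathcal M(\alpha,2)$.

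Given $b$ and the run length $x$, the pairs $(\xi_i,\xi_i')$ are independent, each sign is uniform, and
$$E(\xi_i\xi_i'\mid b,x)=a(x)+\tfrac14b_i\,g_\sigma(x/m),\qquad a(x)=\tfrac14\int\gamma(\rho x/m)|\sigma|(d\rho).\tag{9}$$
Note that $|a|\le1/4$. Since the signs are uniform, the mean length of a round is the same in both models.

**The windows do not distinguish the models.** Reveal the stage and the current sign throughout the window. This can only increase the distance between the models.

The stationary mass of a phase is its mean occupation time per round divided by the mean round length. Hence the density of the enlarged observation is a product of two kinds of factors. The first kind consists of the normalizing constant and the holding-time factors, which are common to the two models. The second kind has one factor for each round that meets the window, namely the probability of the signs seen in that round, given its run length.

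If the run of a round is not wholly inside the window, the signs seen come from at most one reading. They are then independent and uniform in both models. Otherwise $x\le T$. Let $I$ be the set of coordinates whose two signs are both seen. By (9), the ratio of the factors under $Q_1$ and $Q_0$ is
$$E_{b\in\mathcal C}\prod_{i\in I}(1+b_ie_i),\qquad e_i=\frac{\xi_i\xi_i'\,g_\sigma(x/m)}{4\{1+\xi_i\xi_i'a(x)\}},\qquad|e_i|\le e^{-(m/T)^p}.$$
Expand the product and use (8). The ratio differs from 1 by at most
$$\varepsilon_m=2^m\exp\{-c_1m(m/T)^p\}.$$
At most $\tau$ runs lie inside the window. Therefore, for large $m$,
$$d_T(Q_0,Q_1)\le E_{Q_0}\{(1+\varepsilon_m)^\tau-1\}\le\varepsilon_mE_{Q_0}2^\tau\le e^{2T}\varepsilon_m.$$
Take $m=\lceil C(\ln n)^{1/(1+p)}\rceil$ with $c_1C^{1+p}>T^p$. Then $n\,d_T\to0$, so the distance between the laws of the samples tends to zero.

**The models differ on $[0,80m]$.** Let $s(u)=8\cdot1\{u>\ln2\}-3$. Its mean is $1$ under the exponential law of rate 1, and $-1$ under that of rate 2. For a string $(u_1,\dots,u_m,x,u_1',\dots,u_m')$ of consecutive complete sojourn times, put $Y_i=s(u_i)s(u_i')\in[-25,25]$. Say that the string *passes* if
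$$\frac m2\le x\le m\qquad\text{and}\qquad\max_{b\in\mathcal C}\sum_{i=1}^mb_i\{Y_i-a(x)\}\ge\frac{c_0m}8.$$

Consider the string formed by the readings and the run of one round, and condition on its run length $x\in[m/2,m]$. Under $Q_0$, the $Y_i$ are independent with mean $a(x)$. By Hoeffding's inequality, the string passes with probability at most $|\mathcal C|e^{-2\eta m}\le e^{-\eta m}$. Under $Q_1$, condition also on the true word. The sum for that word has independent terms and mean at least $c_0m/4$, by (9). So the string passes with probability at least $1-e^{-2\eta m}$.

Let $\mathcal A$ be the event that the visible path on $[0,80m]$ contains a passing string. The middle sojourn of such a string is either a run or another stage that lasts at least $m/2$. On average at most $160m$ sojourns begin in the interval. Hence
$$P_{Q_0}(\mathcal A)\le160m\,(e^{-\eta m}+e^{-m/2})\to0.$$

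Under $Q_1$, the first round begun after time 0 ends at a time with mean at most $6m+2$. It therefore ends by $80m$ with probability at least $0.9$. Its string passes with probability $e^{-1/2}-e^{-1}-o(1)$, which eventually exceeds $0.23$. Thus $P_{Q_1}(\mathcal A)\ge0.13$, and $d_{80m}(Q_0,Q_1)\ge1/8$ for large $m$. Le Cam's inequality completes the proof of Theorem 4.1(a). ∎

Even when $\alpha=0$, the visible transitions in this construction are irreversible, as Definition 2.1 allows. We have not determined the horizon for chains that are reversible as a whole, nor matched the two constants in Theorem 4.1(a). The theorems concern global maximization of the likelihood and do not address its computational cost.

## Appendix

## A Proof of Lemma 5.2

We use polynomials on a geometrically refined mesh, a device from $hp$ approximation (Schwab, 1998). Write $\kappa=\kappa_n$, and put
$$M=\lceil2\ln n/\kappa\rceil,\qquad\vartheta=\tfrac12\sin(1/\kappa)\ge\frac1{\pi\kappa},\qquad q=1-\vartheta/2.$$
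Then $M!=n^{2+o(1)}$, whereas $(C\kappa)^{CM}=n^{o(1)}$ for every constant $C$.

For each word with $\tau\le M$, divide $(0,T]^{\tau+1}$ into boxes $\prod_{r=0}^\tau(qc_r,c_r]$, where $c_r=Tq^{l_r}$ and the $l_r$ are nonnegative integers. Retain a box if $\prod_r(c_r/T)\ge n^{-4}$. For retained boxes, $\sum_r l_r\le N_1:=\lceil8\pi\kappa\ln n\rceil$.

On all paths outside the retained boxes, set $u=\kappa^\tau$, which dominates $L_Q$. Paths with $\tau>M$ contribute at most
$$\sum_{\tau>M}k(k\kappa T)^\tau/\tau!=n^{-2+o(1)}$$
to $\int u$. On a discarded box, $1\le n^{-2}\prod_{r=0}^\tau(x_r/T)^{-1/2}$. By Dirichlet's integral, the discarded boxes contribute at most
$$n^{-2}\sum_{\tau\le M}k(k\kappa T)^\tau\frac{\pi^{(\tau+1)/2}}{\Gamma((\tau+1)/2)}\le n^{-2+o(1)}.$$

On a retained box, use the variables $\zeta_r=(z_r-c_r)/(\vartheta c_r)$. The box lies in $\max_r|\zeta_r|\le1/2$. On the unit polydisc, $D(z_r)\ge\vartheta c_r$ for the sector of half-angle $1/\kappa$. So (4) gives, for large $n$,
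$$|L_Q|\le(2\pi\kappa^2/T)^{\tau/2}n^2\le n^3.$$
The Taylor coefficients in $\zeta$ are real and bounded by $n^3$. Cauchy's estimate along complex lines bounds the homogeneous part of degree $i$ by $n^32^{-i}$ on the box. Truncation at total degree $N_2=\lceil5\log_2n\rceil$ thus causes an error of at most $n^{-2}$.

The number of coefficients, over all words and retained boxes, is at most
$$V=(M+1)k^{M+1}\binom{N_1+M+1}{M+1}\binom{N_2+M+1}{M+1}.$$
Since $\binom ab\le(ea/b)^b$, we have
$$\ln V=O(M\ln\kappa)=o(\ln n/\sqrt\kappa)=o(\ln\lambda_n).$$

Round each coefficient to a multiple of $n^{-3}$. This adds an error of at most $Vn^{-3}\le n^{-2}$. On each retained box, let $u$ be the rounded polynomial plus $2n^{-2}$. Then $0\le u-L_Q\le4n^{-2}$ there. The reference measure has total mass at most $ke^{kT}$, so $\int u\le1+1/n$ for large $n$. The number of functions obtained is at most $(2n^6+1)^V\le e^{\lambda_n}$. ∎

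## B Proof of Lemma 6.1

### B.1 A representation

Put $\mathcal D=z\,d/dz$ and $b=9+6p$. Let $a=\min\{3,\pi/(2\alpha)\}$, with $a=3$ when $\alpha=0$. Suppose that $\Psi$ is analytic near $\bar\Sigma\setminus\{0\}$ and real on $(0,\infty)$, and that on $\bar\Sigma\setminus\{0\}$,
$$|\mathcal D^j\Psi(z)|\le\max(1,|z|^{-6p}),\qquad0\le j\le6.\tag{10}$$
Let $\Phi(z)=z^b(1+z)^{-b-1}\Psi(z)$. We claim that some signed measure $\sigma$ with $\|\sigma\|\le C(\alpha)$ satisfies
$$g_\sigma=(\mathcal D-a)\Phi\quad\text{on }(0,\infty).\tag{11}$$

By (10), $|\mathcal D^j\Phi(z)|\le C\min(|z|^9,|z|^{-1})$ for $j\le6$. Consider the Mellin transform $\tilde\Phi(s)=\int_0^\infty\Phi(x)x^{s-1}dx$. Rotate the ray of integration to argument $\varphi\operatorname{sign}(\operatorname{Im}s)$ and integrate by parts six times. This gives
$$|\tilde\Phi(s)|\le C(1+|\operatorname{Im}s|)^{-6}e^{-\varphi|\operatorname{Im}s|},\qquad-3\le\operatorname{Re}s\le\tfrac12.$$
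The only possible zero of $\cos\alpha s$ in this strip is a simple zero at $-a$. So
$$K(s)=-\frac{(s+a)\tilde\Phi(s)}{\Gamma(s)\cos\alpha s}$$
is analytic in the strip. By Stirling's formula and $\alpha+\varphi=\pi/2$, it is bounded there by $C(1+|\operatorname{Im}s|)^{-3/2}$.

Define $\sigma(d\rho)=\omega(\rho)\,d\rho/\rho$, where
$$\omega(\rho)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=1/2}K(s)\rho^s\,ds.$$
This function is real, by conjugate symmetry. Shifting the line to $\operatorname{Re}s=-3$ shows that $|\omega(\rho)|\le C\min(\rho^{1/2},\rho^{-3})$. Hence $\|\sigma\|\le C$.

The Mellin transform of $\gamma$ is $\Gamma(s)\cos\alpha s$. On $\operatorname{Re}s=1/4$, Mellin inversion and Fubini's theorem show that $g_\sigma$ has transform
$$K(s)\Gamma(s)\cos\alpha s=-(s+a)\tilde\Phi(s).$$
This is also the transform of $(\mathcal D-a)\Phi$, which proves (11).

Two consequences hold for $0<x\le1$. First, differentiating (11) gives
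$$\max_{i\le2}|g_\sigma^{(i)}(x)|\le Cx^{6p}\max_{j\le3}|\mathcal D^j\Psi(x)|.\tag{12}$$
Second, suppose that $\Psi(x)>0$ and $\Psi'(x)\ge0$. Then $\mathcal D\Phi/\Phi\ge(b-1)/2\ge a+1$ at $x$, and so
$$g_\sigma(x)\ge2^{-b-1}x^b\,\Psi(x).\tag{13}$$

Finally, restrict $\sigma$ to a large compact subinterval of $(0,\infty)$ and round $\rho$ down to a fine positive grid. The result has finite support and no larger norm. The changes in $g_\sigma,g_\sigma',g_\sigma''$ on $[0,1]$ can be made uniformly as small as we wish.

### B.2 The two choices

For (ii), let $\Psi$ be a small constant multiple of $\exp(-z^{-p})$. On $\bar\Sigma\setminus\{0\}$ we have $\operatorname{Re}z^{-p}\ge0$, and $\mathcal D^j\Psi/\Psi$ is a polynomial of degree $j$ in $z^{-p}$. So (10) holds. With the constant small enough, $\|\sigma\|\le1$, and (12) is at most $\frac12\exp(-x^{-p})$. By (13), $g_\sigma$ has a positive lower bound on $[x_0,1]$. Discretizing finely enough for the given $u$ proves (ii).

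For (i), put $N=(\ln n)/\pi$ and
$$\Psi_N(z)=n^{-1/2}\cosh(N\arccos u),\qquad u=(T/z)^p.$$
The two boundary values of $\arccos u$ on $[1,\infty)$ differ by a sign, and $\cosh$ is even. Hence $\Psi_N$ is analytic for $|\arg z|<2\varphi$. Moreover,
$$|\Psi_N(z)|\le n^{-1/2}\exp\{N\arccos\chi(u)\}.$$
The right side is at most 1 on $\bar\Sigma\setminus\{0\}$, and equals $n^{-1/2}$ on $(0,T]$.

Since $|u|\,|\nabla\chi(u)|\le3$, the function $\chi$ is Lipschitz in $\ln u$. Also, $\arccos$ is Hölder continuous of order $1/2$ on $[-1,1]$. Moving $\ln z$ by at most $N^{-2}$ therefore changes the last bound by at most a constant factor. Cauchy's estimates in $\ln z$ give, for $j\le6$ and large $n$,
$$|\mathcal D^j\Psi_N|\le CN^{12}\ \text{ on }\bar\Sigma\setminus\{0\},\qquad|\mathcal D^j\Psi_N|\le CN^{12}n^{-1/2}\ \text{ on }(0,T].$$
On $(T,\infty)$ the function $\Psi_N$ is positive and increasing, and $\Psi_N(t)\ge n^{-\beta(t)}/2$. Take $\Psi=cN^{-12}\Psi_N$ with $c$ small. Then (10) holds, and (12), (13) and discretization prove (i). ∎
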